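# A short proof of the extended formulation for stochastic uncapacitated lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Guan gave a linear program with binary extreme points that solves the stochastic uncapacitated lot-sizing problem on a finite scenario tree, with nonnegative demands and costs and zero initial inventory. We give a self-contained proof of this result that uses neither dynamic programming nor duality. Both the integrality of the formulation and the structure of optimal plans follow from one observation on the zeros of an extreme point. The same proof covers backlogging.

**Keywords:** Lot-sizing; Scenario tree; Extended formulation; Extreme point

## 1. Introduction

Lot-sizing models balance the cost of frequent setups against the cost of carrying stock. The deterministic uncapacitated model can be solved by dynamic programming [11], and its convex hull is known [2]. For the scenario-tree model, valid inequalities were developed in [4]. Guan and Miller [5] obtained polynomial algorithms from their *production path property*: in some optimal plan, every production run brings the stock to exactly the level needed to reach some descendant node. Guan [3] extended this property to backlogging.

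To state the model, let $\mathcal V$ be the node set of a finite tree with root $1$. Write $i^-$ for the parent of $i$, and $\mathcal V(i)$ for the set consisting of $i$ and its descendants. The root has a dummy parent $0$, with inventory $s_0=0$. Node $i$ has demand $d_i\ge0$ and probability-weighted production, setup and holding costs $\alpha_i,\beta_i,h_i\ge0$. The stochastic uncapacitated lot-sizing problem (SULS) asks for production $x$, setups $y$ and inventories $s$ that solve

$$\min\ \sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iy_i+h_is_i)$$

$$\text{s.t.}\quad s_{i^-}+x_i=d_i+s_i,\qquad x_i,s_i\ge0,\qquad i\in\mathcal V,\tag{1}$$

$$x_i\le My_i,\qquad y_i\in\{0,1\},\qquad i\in\mathcal V.\tag{2}$$

Here $M$ is at least the total demand of every scenario.

Zhao and Guan [13] derived an integral extended formulation of SULS. They quote the production path property, write the resulting Bellman equations as a linear program, and take its dual. To prove integrality, they argue that the dynamic program yields a binary optimal dual solution for every objective. Integrality can also be obtained from the hypergraph theorem of Martin, Rardin and Campbell [6], or from the exactness of local consistency constraints on trees [8, 10]. These routes still need the production path property to show that the formulation solves SULS.

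In this paper we prove both ingredients in the same way. Given a feasible point, one pass down the tree produces a structured point that keeps all of its zeros. If the given point is extreme, the two must coincide.

For integrality this pass is not new. It is the first step of flow decomposition, and versions for trees appear in [8, Section 6.3] and, with random choices, in [1, Section 3.3]. Studying production plans through extreme points is also classical [9, 12]; see [7] for recent work on restricting cumulative production to a finite grid. The step that we have not found in earlier work is the proof of the production path property by *rounding cumulative production down* (Lemma 1). It needs no exchange of production between nodes and no comparison of costs, and the same rounding works with backlogging.

The copy of [13] available to us ends within the proof of its Lemma 1. Theorem 1 below is therefore our wording of the main result announced there, and Section 3 specifies its own backlogging model. We do not treat the special cases mentioned in the abstract of [13].

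## 2. Extended formulation for SULS

We describe the extreme production plans first, then the extreme points of the formulation, and then combine the two. The only outside result used is the basic theorem of linear programming: a linear function that is bounded below on a nonempty polyhedron $P=\{v\ge0:Av=b\}$ attains its minimum at an extreme point. Both lemmas rest on the following standard remark.

**Observation.** *If $v$ is an extreme point of $P$, and $v'\in P$ is zero wherever $v$ is zero, then $v'=v$.*

Indeed, both points $v\pm\varepsilon(v'-v)$ lie in $P$ for small $\varepsilon>0$.

***Structure of production plans:*** Let $\bar{\mathcal V}=\mathcal V\cup\{0\}$. Let $D_i$ be the total demand on the path from $1$ to $i$, with $D_0=0$. Giving node $i$ the *label* $k$ will mean that total production on this path equals $D_k$. The labels allowed at each node are

$$L_0=\{0\},\qquad L_i=\{k\in\bar{\mathcal V}:D_k\ge D_i\}\quad(i\in\mathcal V).$$

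Let $\Omega$ be the set of triples $(i,j,k)$ with $i\in\mathcal V$, $j\in L_{i^-}$ and $k\in L_i$ such that

$$k=j,\qquad\text{or}\qquad k\in\mathcal V(i)\ \text{ and }\ D_k>D_j.\tag{3}$$

A *labeling* is a map $\lambda:\bar{\mathcal V}\to\bar{\mathcal V}$ with $\lambda(0)=0$ and $(i,\lambda(i^-),\lambda(i))\in\Omega$ for all $i\in\mathcal V$. Its *plan* is

$$x_i^\lambda=D_{\lambda(i)}-D_{\lambda(i^-)},\qquad s_i^\lambda=D_{\lambda(i)}-D_i,\qquad y_i^\lambda=\mathbf 1[\lambda(i)\ne\lambda(i^-)].\tag{4}$$

By (3), $y_i^\lambda=1$ exactly when $x_i^\lambda>0$. Substitution shows that the plan satisfies (1) and (2).

**Lemma 1.** *Every extreme point $(x,s)$ of the polyhedron $Q$ defined by (1) equals $(x^\lambda,s^\lambda)$ for some labeling $\lambda$.*

**Proof.** Define cumulative production by $X_0=0$ and $X_i=X_{i^-}+x_i$, so that $s_i=X_i-D_i$. Put

$$S_i=\{k\in\mathcal V(i):D_k\le X_i\}.$$

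Set $\lambda(0)=0$. Going down the tree, let $\lambda(i)$ maximize $D_k$ over $k\in S_i\cup\{\lambda(i^-)\}$, breaking ties in favor of $\lambda(i^-)$. Each step obeys (3), and the following hold.

(a) *$D_{\lambda(i)}\le X_i$.* This follows by induction, since $X_{i^-}\le X_i$.

(b) *If $X_i\ge D_i$, then $D_{\lambda(i)}\ge D_i$.* In this case $i\in S_i$.

(c) *If $x_i=0$, then $\lambda(i)=\lambda(i^-)$.* For $i\ne1$ we have $S_i\subseteq S_{i^-}$, so no candidate improves on $\lambda(i^-)$. For $i=1$ every candidate has $D_k=0$.

Since $s\ge0$, (b) shows that $\lambda$ is a labeling. By (a) and (c), the point $(x^\lambda,s^\lambda)\in Q$ is zero wherever $(x,s)$ is zero. By the Observation, the two points are equal. $\square$

***The linear program:*** Take a variable $w_{ijk}$ for each triple in $\Omega$, and let all sums run over such triples only. Link these variables to the original ones by

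$$x_i=\sum_{j,k}(D_k-D_j)w_{ijk},\qquad s_i=\sum_{j,k}(D_k-D_i)w_{ijk},\qquad y_i=\sum_{j\ne k}w_{ijk}.\tag{5}$$

The formulation SULS-D minimizes the SULS objective evaluated at (5):

$$\min_{w\ge0}\ \sum_{(i,j,k)\in\Omega}\bigl(\alpha_i(D_k-D_j)+\beta_i\mathbf 1[j\ne k]+h_i(D_k-D_i)\bigr)w_{ijk}$$

$$\text{s.t.}\quad\sum_k w_{10k}=1,\tag{6}$$

$$\sum_k w_{ijk}=\sum_l w_{i^-lj},\qquad i\in\mathcal V\setminus\{1\},\ j\in L_{i^-}.\tag{7}$$

For $d_1>0$ this is exactly (11)–(15) of [13], where $D_i$ is written $d_{1i}$ and $w_{ijj}$ is written $u_{ij}$. Our notation merges their three families (13)–(15) into (7). The case $d_1=0$ is discussed in Remark 1.

For a labeling $\lambda$, let $w^\lambda$ equal $1$ on the triples $(i,\lambda(i^-),\lambda(i))$ and $0$ elsewhere. It satisfies (6), and both sides of (7) equal $\mathbf 1[j=\lambda(i^-)]$, so it is feasible. The map (5) sends $w^\lambda$ to the plan (4), which therefore has the same cost.

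**Lemma 2.** *Every extreme point $w$ of SULS-D equals $w^\lambda$ for some labeling $\lambda$.*

**Proof.** Set $\lambda(0)=0$. Going down the tree, choose $\lambda(i)$ with $w_{i,\lambda(i^-),\lambda(i)}>0$. At the root this is possible by (6). At any other node, the variable chosen at the parent makes the right side of (7) positive for $j=\lambda(i^-)$, so the left side has a positive term. The feasible point $w^\lambda$ is zero wherever $w$ is zero. By the Observation, $w=w^\lambda$. $\square$

**Theorem 1** (Zhao and Guan [13]). *For SULS as defined in Section 1, the extreme points of SULS-D are binary, and the two problems have the same optimal value. SULS-D has an optimal extreme point, and (5) maps every such point to an optimal solution of SULS.*

**Proof.** The extreme points are binary by Lemma 2.

Let $(x,y,s)$ be any feasible solution of SULS; one example is $(d,\mathbf 1,0)$. Consider the face of $Q$ on which production is zero at all nodes with $y_i=0$. This face contains $(x,s)$, and the production and holding cost is minimized over it at an extreme point. By Lemma 1 that point is some $(x^\lambda,s^\lambda)$. Since $y^\lambda\le y$ and $\beta\ge0$, the point $w^\lambda$ costs no more than $(x,y,s)$.

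Thus SULS-D is feasible, and its value is at most that of SULS. Its costs are nonnegative, so it has an optimal extreme point. By Lemma 2, the map (5) sends every such point to a feasible solution of SULS with the same cost. That solution is therefore optimal, and the two values agree. $\square$

Lemma 2 and (4) also give the meaning of the variables. At an extreme point, $w_{ijk}=1$ says that node $i$ receives the stock $D_j-D_{i^-}$, produces $D_k-D_j$, and passes on $D_k-D_i$. If $k\ne j$, there is a setup, and the stock lasts exactly through the descendant $k$. If $k=j$, there is no setup.

**Remark 1.** The system printed in [13] forces a setup at the root, which need not be optimal when $d_1=0$. Our version avoids this by letting the label $0$ persist while cumulative demand is zero. The printed system still has binary extreme points in this case. It is the face $w_{100}=0$ of ours, together with a nonnegative variable $u_{10}$ that occurs in no equation and so vanishes at extreme points.

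## 3. Extended formulation for SULS with backlogging

Let $\mathcal B\subseteq\mathcal V$ be any set of nodes at which backlog is allowed, for example all nonleaf nodes. For $i\in\mathcal B$, introduce a backlog variable $r_i\ge0$ with a nonnegative unit cost. Put $r_i=0$ for all other $i\in\bar{\mathcal V}$. The equation in (1) becomes

$$s_{i^-}-r_{i^-}+x_i=d_i+s_i-r_i.\tag{8}$$

Enlarge $L_i$ to $\bar{\mathcal V}$ for $i\in\mathcal B$, and define $\Omega$ and labelings from these sets as before. With $a^+=\max\{a,0\}$, replace the formula for $s_i$ in (5) by

$$s_i=\sum_{j,k}(D_k-D_i)^+w_{ijk},\qquad r_i=\sum_{j,k}(D_i-D_k)^+w_{ijk}.\tag{9}$$

The extended formulation minimizes the resulting total cost subject to (6), (7) and $w\ge0$.

**Theorem 2.** *For every $\mathcal B\subseteq\mathcal V$, the conclusions of Theorem 1 hold for this model and formulation, with (5) modified by (9).*

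**Proof.** The plan of a labeling now has $s_i^\lambda=(D_{\lambda(i)}-D_i)^+$ and $r_i^\lambda=(D_i-D_{\lambda(i)})^+$, and it is again feasible. Let $Q$ be the polyhedron of nonnegative solutions of (8).

Given an extreme point $(x,s,r)$ of $Q$, construct $\lambda$ as in Lemma 1. Properties (a)–(c) are unchanged, and now $s_i-r_i=X_i-D_i$.

- If $s_i=0$, then $X_i\le D_i$, so $s_i^\lambda=0$ by (a).
- If $r_i=0$, then $X_i\ge D_i$, so $r_i^\lambda=0$ by (b). In particular $\lambda(i)\in L_i$ for $i\notin\mathcal B$, so $\lambda$ is a labeling.
- If $x_i=0$, then $x_i^\lambda=0$ by (c).

The Observation gives $(x,s,r)=(x^\lambda,s^\lambda,r^\lambda)$, which is Lemma 1 for this model. The proofs of Lemma 2 and Theorem 1 now apply as written, with $(s,r)$ in place of $s$ and backlogging costs counted with holding costs. $\square$
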